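\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\title{Adversarial Training Sharpens Logistic Regression on Every Dataset,\\ up to a Quarter of the Data Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially trained models are often found at sharp minima of the loss. Yamada et al.\ explained this for logistic regression under $L_2$ attacks, assuming that the loss of every data point is stationary and that the compared models have the same norm. The first assumption forces all label-signed data points to coincide. We remove both assumptions. Let $\lambda_j(\eps)$ be the $j$-th largest Hessian eigenvalue of the model trained with attack radius $\eps$, and let $\sigma_j$ be the $j$-th largest covariance eigenvalue of the signed data. For every dataset in $\mathbb{R}^d$, every $j<d$, and all radii $0<a<b$ in the nondegenerate range, we prove that
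$\lambda_j(b)>\frac ba(\lambda_j(a)-\sigma_j/4)$.
The constant $1/4$ is optimal, and on some datasets a stronger attack flattens the landscape in every direction. For Gaussian classes, we show that no eigenvalue ever drops by more than $14\%$. Moreover, all eigenvalues increase for every mean if and only if the covariance has condition number at most $9+6\sqrt2$.
\end{abstract}

\section{Introduction}
Adversarial training \cite{goodfellow,madry} is the standard way to make a classifier robust to small changes of its input. Experiments indicate that it leads to sharper minima than standard training \cite{prabhu,liu}, and that sharper minima have larger robust generalization gaps \cite{wu,stutz}.

Yamada et al.\ \cite{yamada} asked whether this sharpening always occurs, and they studied logistic regression under $L_2$ attacks of radius $\eps$. Their main theorem assumes that the gradient of each individual loss vanishes at the trained weight $w$. The nonzero Hessian eigenvalues then equal $\eps/(2\|w\|)$, which increases with $\eps$ if $\|w\|$ is held fixed. However, the assumption means that $y^nx^n=\eps w/\|w\|$ for every $n$. It holds only if the signed dataset is one repeated point, and then only for one radius. This leaves a basic question open: \textit{how does the sharpness of the trained model change when the data stay fixed and the attack becomes stronger?}

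We answer this question by following the exact minimizer as $\eps$ varies. The Hessian is the sum of a data term and a term that comes from the rotation of the attack with the weight. First, we show that stationarity bounds the data term by a quarter of the data covariance. Next, we write the derivative of the rotation term as a sum of nonnegative terms, which shows that it grows faster than linearly in $\eps$. Finally, for Gaussian classes, we determine when the data term can reverse this growth.

This paper makes the following contributions.
\begin{itemize}
\item We prove a sharpening inequality for arbitrary data and find the exact rate at which the sharpness diverges. We also give an explicit level beyond which the top $d-1$ eigenvalues strictly increase (Theorem~\ref{thm:main}).
\item We show that the constant in the inequality is optimal. Adversarial training can reduce every eigenvalue by an arbitrarily large factor, so the question of \cite{yamada} has a negative answer even in their model (Theorem~\ref{thm:opt}).
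\item We characterize the Gaussian covariances for which the whole spectrum always increases, and we bound the possible decrease for all other covariances (Theorem~\ref{thm:gauss}).
\item We extend the inequality to weight decay and norm constraints, which covers robustly separable data (Theorem~\ref{thm:reg}).
\end{itemize}

\section{Preliminary}
\subsection{Logistic Regression}
Let $(x^n,y^n)\in\mathbb{R}^d\times\{-1,1\}$, $n=1,\dots,N$, be the data, with $d\ge2$. The loss depends on a point only through the signed point $z=yx$. It equals $\ell(z\cdot w)$, where $\ell(m)=\log(1+e^{-m})$. We write $\E$ for the average over the data. More generally, $\E$ may be the expectation under any distribution with $\E\|z\|^2<\infty$. All vector norms are Euclidean. Let
\[
\mu=\E z,\qquad \Sigma=\E(z-\mu)(z-\mu)^\top,\qquad \gamma=\sup_{\|u\|=1}\operatorname{ess\,inf}\,z\cdot u,
\]
and let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$. The maximum margin $\gamma$ may be negative or $-\infty$.

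\subsection{Adversarial Training}
For $w\ne0$, the worst perturbation of norm at most $\eps$ is $\eta=-\eps yw/\|w\|$. Adversarial training therefore minimizes the convex function
\[
L_\eps(w)=\E\max_{\|\eta\|\le\eps}\ell\big(y(x+\eta)\cdot w\big)=\E\,\ell(z\cdot w-\eps\|w\|).
\]
At a weight $w\neq0$ we use the notation
\begin{gather*}
r=\|w\|,\qquad u=w/r,\qquad \Pi=I-uu^\top,\qquad \xi=z-\eps u,\qquad m=\xi\cdot w,\\
p=\frac1{1+e^{m}},\qquad q=p(1-p),\qquad P=\E p.
\end{gather*}
Here $\xi$ is the attacked signed point and $m$ is its margin. Differentiation gives $\nabla L_\eps=-\E[p\xi]$ and, as in \cite{li,yamada},
\begin{equation}\label{eq:H}
H=\nabla^2L_\eps=A+\kappa\Pi,\qquad A=\E[q\,\xi\xi^\top],\qquad \kappa=\frac{\eps P}{r}.
\end{equation}

The nondegenerate range of radii is
\[
\I=\{\eps\ge0:\ \gamma<\eps<\|\mu\|\}.
\]
For $\eps<\gamma$, the loss has infimum zero and no minimizer. For $\eps\ge\|\mu\|$, Jensen's inequality shows that $w=0$ is a minimizer. Except in Theorem~\ref{thm:reg}, we assume that $\I$ is nonempty.

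\begin{lem}\label{lem:path}
The interval $\I$ is nonempty if and only if $\mu^\top\Sigma\mu>0$. For $\eps\in\I$, the loss $L_\eps$ has a unique minimizer $w_\eps$. It is nonzero, has a positive definite Hessian, and is $C^1$ in $\eps$. Moreover, $w_\eps\to0$ as $\eps\uparrow\|\mu\|$.
\end{lem}
The lemmas are proved in the appendices.

\section{Theoretical Analysis}
\subsection{Definition of Sharpness}
We measure sharpness by the eigenvalues $\lambda_1(\eps)\ge\dots\ge\lambda_d(\eps)$ of $\nabla^2L_\eps(w_\eps)$. These are the eigenvalues that Yamada et al.\ compute. We write $\kappa(\eps)$ for the value of $\kappa$ at $w_\eps$. Their assumption is the case $\xi=0$, where $A=0$ and $\kappa=\eps/(2r)$.

Yamada et al.\ appeal to filter normalization \cite{visual} to treat $r$ as constant. We let training determine $r$, and we discuss normalization after Theorem~\ref{thm:reg}.

\subsection{Main Results}
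The first theorem compares models trained on the same data with different radii.

\begin{thm}\label{thm:main}
The following statements hold for every dataset and every $j\le d-1$.
\begin{enumerate}
\item[(i)] For $\eps\in\I$, we have $\kappa(\eps)\le\lambda_j(\eps)\le\kappa(\eps)+\sigma_j/4$ and $\lambda_d(\eps)\le\sigma_1/4$.
\item[(ii)] For $0<a<b$ in $\I$,
\begin{equation}\label{eq:kappa}
\frac{a}{\kappa(a)}-\frac{b}{\kappa(b)}\ge\frac{4(b-a)}{\sigma_1}.
\end{equation}
In particular, $\kappa(b)>\frac ba\kappa(a)$, and
\begin{equation}\label{eq:main}
\lambda_j(b)>\frac ba\Big(\lambda_j(a)-\frac{\sigma_j}{4}\Big).
\end{equation}
\item[(iii)] As $\eps\uparrow\|\mu\|$,
\[
\lambda_j(\eps)\sim\frac{\mu^\top\Sigma\mu}{4\|\mu\|\,(\|\mu\|-\eps)}.
\]
\item[(iv)] Suppose that $\|x\|\le R$ for all data points and that $\lambda_1(a)\ge R^2$ for some $a\in\I$. Then $\lambda_j$ is strictly increasing on $[a,\|\mu\|)$.
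\end{enumerate}
\end{thm}

If $\sigma_j=0$, which holds for all $j\ge N$, then $\lambda_j=\kappa$ and even $\lambda_j(\eps)/\eps$ is strictly increasing. By (iii), every bounded dataset reaches the level in (iv).

The proof needs two lemmas. The first bounds the data term by the centered covariance, whatever the sizes of $\mu$ and $\eps$. The second is a standard fact from perturbation theory.

\begin{lem}\label{lem:cov}
If $\E[p\,\xi\cdot v]=0$, then $v^\top Av\le\frac14v^\top\Sigma v$. In particular, $0\preceq A\preceq\Sigma/4$ at $w_\eps$.
\end{lem}

\begin{lem}\label{lem:eig}
The $j$-th eigenvalue of a $C^1$ family $H$ of symmetric matrices is locally Lipschitz. Wherever it is differentiable, its derivative equals $v^\top H'v$ for some corresponding unit eigenvector $v$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Equation~\eqref{eq:H} and Lemma~\ref{lem:cov} give $\kappa\Pi\preceq H\preceq\kappa I+\Sigma/4$ and $u^\top Hu\le\sigma_1/4$. The claim follows from the min-max principle.

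(ii) Primes denote derivatives in $\eps$ along $w_\eps$. We have
\[
w'=r'u+ru',\qquad u\cdot u'=0,\qquad m'=\xi\cdot w'-r,\qquad p'=-qm'.
\]
Differentiating $\E[p\xi]=0$, which the finite second moment permits, gives
\begin{equation}\label{eq:diff}
\E[qm'\xi]=-P(u+\eps u').
\end{equation}
Put $X=(\E[qm'^2])^{1/2}$ and $Y=\|u'\|$. The inner product of \eqref{eq:diff} with $w'$ is $X^2-rP'=-Pr'-\eps PrY^2$. Thus
\begin{equation}\label{eq:energy}
rP'-Pr'=X^2+\kappa r^2Y^2.
\end{equation}
Next take the inner product of \eqref{eq:diff} with $u$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:cov} give $P^2\le X^2\,u^\top Au\le X^2\sigma_1/4$. Hence
\[
(r/P)'\le-X^2/P^2\le-4/\sigma_1.
\]
Since $r/P=\eps/\kappa$, integration proves \eqref{eq:kappa}. Then \eqref{eq:main} follows from (i).

(iii) Let $\hat\mu=\mu/\|\mu\|$. Since $1-2p=\tanh(m/2)$, stationarity reads
\[
\mu-\eps u=\E[\tanh(m/2)\,\xi].
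\]
We have $|\tanh(m/2)|\le r\|\xi\|/2$, and $r\to0$ by Lemma~\ref{lem:path}. Thus $u\to\hat\mu$ and $\xi\to z-\mu$. Dominated convergence now gives $P\to1/2$ and $\eps u=\mu-\frac r2\Sigma\hat\mu+o(r)$. Taking norms yields $\|\mu\|-\eps\sim\frac r2\hat\mu^\top\Sigma\hat\mu$. This proves the stated asymptotics for $\kappa=\eps P/r$, and (i) transfers it to $\lambda_j$.

(iv) Dividing the data and the radius by $R$ divides $H$ by $R^2$, so we may take $R=1$. Then $\sigma_1\le1$, $\eps<1$ and $\|\xi\|\le2$. By (i), $\kappa(a)\ge3/4$, so $a>0$. By (ii), $\kappa\ge3/4$ for all $\eps\ge a$. Jensen's inequality gives
\[
\log2\ge L_\eps(w_\eps)=\E[-\log(1-p)]\ge-\log(1-P).
\]
Hence $P\le1/2$ and $r=\eps P/\kappa\le2/3$. By \eqref{eq:energy},
\begin{equation}\label{eq:kprime}
\kappa'=\frac\kappa\eps+\frac{\eps X^2}{r^2}+\eps\kappa Y^2\ge\frac3{4\eps}+\frac94\eps X^2+\frac34\eps Y^2.
\end{equation}

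Let $v$ be a unit eigenvector for $\lambda_j$, and put $\alpha=u\cdot v$. Then $\kappa|\alpha|\le\lambda_j|\alpha|=|u^\top Av|\le1/4$, so $|\alpha|\le1/3$. Differentiating \eqref{eq:H} gives
\[
v^\top H'v=\kappa'(1-\alpha^2)-2\kappa\alpha\,u'\cdot v+\E[q'(\xi\cdot v)^2]-2(\alpha+\eps u'\cdot v)\,\E[q\,\xi\cdot v].
\]
Since $|q'|\le q|m'|$, $q\le1/4$ and $v^\top Av\le1/4$, Cauchy--Schwarz gives $|\E[q'(\xi\cdot v)^2]|\le X$ and $|\E[q\,\xi\cdot v]|\le1/4$. Using \eqref{eq:kprime} and then minimizing over $X$ and $Y$, we obtain
\[
v^\top H'v\ge\frac2{3\eps}+(2\eps X^2-X)+\Big(\frac23\eps Y^2-Y\Big)-\frac16
\ge\frac1\eps\Big(\frac23-\frac18-\frac38\Big)-\frac16>0.
\]
Lemma~\ref{lem:eig} completes the proof.
\end{proof}

\paragraph{Optimality}
The proof of (iii) shows that the constant $4$ in \eqref{eq:kappa} is attained in the limit when $\mu$ is a top eigenvector of $\Sigma$. The next theorem shows that the constant $1/4$ in \eqref{eq:main} cannot be reduced for any $j$, $a$ or $b$. It also shows that the factor $b/a$ in $\kappa(b)>\frac ba\kappa(a)$ cannot be increased. The case $a=0$ compares adversarial training with standard training.

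\begin{thm}\label{thm:opt}
For all $d\ge2$, $0\le a<b$ and $\delta\in(0,1)$, there is a finite dataset with $a,b\in\I$ and $\Sigma=\sigma I$, $\sigma>0$, such that
\[
\lambda_d(a)\ge(1-\delta)\frac\sigma4\qquad\text{and}\qquad\lambda_1(b)\le\delta\sigma.
\]
If $a>0$, the dataset also satisfies $\kappa(b)\le(1+\delta)\frac ba\kappa(a)$.
\end{thm}

\begin{proof}
Choose $c>b-a$ with $1-(b-a)^2/c^2<\delta$. The signed dataset consists of
\begin{itemize}
\item $n^2$ copies of $(a+c)e_1$,
\item $n$ copies of $(a-c)e_1$,
\item one copy of each point $ae_1\pm Me_i$, for $2\le i\le d$.
\end{itemize}
Subscripts $+,-,0$ refer to these three groups, and all limits are taken as $n\to\infty$. The variance $\sigma$ of the first coordinate satisfies $N\sigma\sim4c^2n$. We set $M^2=N\sigma/2$, so that $\Sigma=\sigma I$. The point $ae_1$ is interior to the convex hull of the data, so $\gamma<a$. Also, $\mu\to(a+c)e_1$. Thus $a,b\in\I$ for large $n$.

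Write $\eps=a+\Delta$ with $\Delta\in\{0,b-a\}$. Uniqueness and reflection symmetry give $u=\pm e_1$. Jensen's inequality and $L_\eps(w_\eps)\le\log2$ give $\mu\cdot u\ge0$, so $u=e_1$. The three margins are $r(c-\Delta)$, $-r(c+\Delta)$ and $-r\Delta$, and stationarity reads
\[
n^2(c-\Delta)p_+=n(c+\Delta)p_-+2(d-1)\Delta p_0.
\]
The right side is $O(n)$. Hence $p_+\to0$, which forces $r\to\infty$ and $p_-\to1$. It follows that
\[
np_+\to\frac{c+\Delta}{c-\Delta},\qquad r\sim\frac{\log n}{c-\Delta},\qquad NP\sim\frac{2cn}{c-\Delta},\qquad \frac Pr\sim\frac{\sigma}{2c\log n}.
\]
The last expression does not depend on $\Delta$. Therefore $\kappa/\sigma\to0$ at both radii, and $\kappa(b)/\kappa(a)\to b/a$ if $a>0$.

The matrix $A$ is diagonal. Its first entry satisfies
\[
NA_{11}=n^2q_+(c-\Delta)^2+nq_-(c+\Delta)^2+O(1)\sim n(c^2-\Delta^2),
\]
so $A_{11}/\sigma\to(1-\Delta^2/c^2)/4$. Its other diagonal entries equal $q_0\sigma$, where $q_0=1/4$ for $\Delta=0$ and $q_0\to0$ for $\Delta>0$. Hence $\lambda_d(a)/\sigma\to1/4$, while $\lambda_1(b)/\sigma$ has a limit below $\delta/4$.
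\end{proof}

\paragraph{Gaussian Classes}
We now take $x\mid y\sim N(y\mu,\Sigma)$, so that $z\sim N(\mu,\Sigma)$ and $\I=[0,\|\mu\|)$. Here we obtain bounds without an additive error, for all $d$ eigenvalues and all radii in $\I$.

\begin{thm}\label{thm:gauss}
Let $z\sim N(\mu,\Sigma)$ with $\mu\ne0$ and $\Sigma\succ0$, and let $K=9+6\sqrt2\approx17.49$.
\begin{enumerate}
\item[(i)] The trace of the Hessian is strictly increasing on $\I$. For all $j\le d$ and all $a<b$ in $\I$,
\[
\lambda_j(b)\ge e\,(3/4)^4\,\lambda_j(a)>0.86\,\lambda_j(a).
\]
\item[(ii)] If $\sigma_1\le K\sigma_d$, then $\lambda_1,\dots,\lambda_d$ are all strictly increasing on $\I$.
\item[(iii)] If $\sigma_1>K\sigma_d$, then there are a mean $\mu$, an index $j$ and radii $a<b$ in $\I$ with $\lambda_j(b)<\lambda_j(a)$.
\end{enumerate}
\end{thm}

The minimizer in the next lemma is the known optimal robust classifier for Gaussian classes \cite{bhagoji19,dan,bhagoji21}. The new ingredient is the bound on the derivative of its Hessian. Dots denote derivatives in $t$.

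\begin{lem}\label{lem:gauss}
For $t\ge0$, let $w=2(\Sigma+tI)^{-1}\mu$, $\eps=tr/2$ and $G=t(\Sigma+tI)^{-1}$. Then $\dot\eps>0$, the radius $\eps$ ranges over $\I$, and $w=w_\eps$. The Hessian is
\[
H=QB,\qquad B=\Sigma+t\Pi-\beta\,\Sigma uu^\top\Sigma,
\]
with scalars satisfying $Q>0$, $\dot Q>0$ and $\beta\ge0$. If $\mu\to0$ with $\Sigma$ and $t$ fixed, then $Q\to1/4$ and $\beta\to0$. For every unit vector $v=\alpha u+h$ with $h\perp u$,
\begin{equation}\label{eq:T}
v^\top\dot Hv>QT,\qquad T=\|h\|^2+2\alpha\,h^\top Gu+2\beta\,(v^\top\Sigma u)\,v^\top(I-G)u.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Rescale the data so that $\sigma_d=1$. We first bound $T$ for a unit eigenvector $v$, say $Bv=\nu v$.

We have $Bu=\tau\Sigma u$ with $\tau=1-\beta u^\top\Sigma u$, and $\tau>0$ because $B\succ0$. Thus $\beta v^\top\Sigma u=k\alpha$ with $k=\beta\nu/\tau\ge0$. Let $\theta=u^\top Gu\in[0,1)$. The eigenvalue equation and the definition of $T$ become
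\begin{gather}
(\Sigma+(t-\nu)I)h=\alpha\,(\nu I-(1-k)\Sigma)u,\label{eq:eig}\\
T=\|h\|^2+2(1-k)\alpha\,h^\top Gu+2k\alpha^2(1-\theta).\label{eq:T2}
\end{gather}
We will use the identity $G\Sigma=t(I-G)$.

Suppose first that $k\ge1$. Multiplying \eqref{eq:eig} by $u^\top G$ gives
\[
-\nu\,h^\top Gu=\alpha\big(\nu\theta+(k-1)t(1-\theta)\big).
\]
Hence $\alpha h^\top Gu\le0$, and so $T\ge0$.

Suppose next that $k<1$, and put $\rho=\nu/(1-k)\ge\nu$. The right side of \eqref{eq:eig} is $(1-k)\alpha(\rho I-\Sigma)u$. Multiplying \eqref{eq:eig} by $h^\top G$ gives
\begin{equation}\label{eq:cross}
(1-k)\alpha\,h^\top Gu=\frac{h^\top(tI-\nu G)h}{\rho+t}.
\end{equation}
Since $G\preceq\frac t{1+t}I$, we conclude that
\begin{equation}\label{eq:T3}
T\ge\|h\|^2\Big(1-\frac{2t(\nu-t-1)_+}{(1+t)(\nu+t)}\Big).
\end{equation}

(i) Summing \eqref{eq:T} over an orthonormal basis gives
\[
\tr\dot H>Q\big(d-1+2\beta u^\top\Sigma(I-G)u\big)>0.
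\]
For the eigenvalues, let $\chi(s)=(1-3s)_+/(1+s)$. The bracket in \eqref{eq:T3} is at least $1-2(\nu-t)_+/(\nu+t)\ge-\chi(t/\nu)$. Hence $T\ge-\chi(t/\nu)$ for every $k$. Write $\lambda_j=Q\nu$, $F=\log\lambda_j$ and $s=t/\nu=tQ/\lambda_j$. By Lemma~\ref{lem:eig} and $\dot Q>0$, for almost every $t$,
\[
\dot F\ge-\chi(s)/\nu,\qquad \dot s\ge1/\nu-s\dot F.
\]
Since $0\le s\chi(s)\le1$, these inequalities imply
\[
\frac{d}{dt}\Big(F+\int_0^s\chi\Big)\ge(1-s\chi(s))\dot F+\frac{\chi(s)}\nu\ge0.
\]
The function in parentheses is locally Lipschitz, so it is nondecreasing. Therefore $F$ can fall by at most $\int_0^{1/3}\chi=4\log(4/3)-1$, which is the claim.

(ii) By \eqref{eq:T} and Lemma~\ref{lem:eig}, it suffices to show that $T\ge0$ when $k<1$. The value of $K$ enters through the identity
\begin{equation}\label{eq:K}
3t(t+1)-K(t-1)=3(t-1-\sqrt2)^2.
\end{equation}
Let $\nu\le K$. The bracket in \eqref{eq:T3} equals either $1$ or
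\[
\frac{3t(t+1)-\nu(t-1)}{(1+t)(\nu+t)}.
\]
This is clearly nonnegative for $t\le1$, and it is nonnegative for $t>1$ by \eqref{eq:K}.

Now let $\nu>K$, so that $\rho>\sigma_1$. Work in an eigenbasis of $\Sigma$, and put
\[
\pi_i=\frac{h_i^2}{\rho-\sigma_i}\ge0,\qquad s_i=\sigma_i+t,\qquad s_-=1+t,\qquad s_+=K+t.
\]
Equation~\eqref{eq:eig} gives $(1-k)\alpha h_iu_i=\pi_i(s_i-\nu)$. Since $h\perp u$, we have $\sum_i\pi_i(s_i-\nu)=0$. We also have $\rho-\sigma_i\ge t-(s_i-\nu)$. Finally, $1/s_i\le(s_-+s_+-s_i)/(s_-s_+)$ because $s_i\in[s_-,s_+]$. These three facts and \eqref{eq:T2} give
\begin{align*}
T&\ge\sum_i\pi_i\Big(\rho-\sigma_i+\frac{2t(s_i-\nu)}{s_i}\Big)
\ge t\sum_i\pi_i\Big(3-\frac{2\nu}{s_i}\Big)\\
&\ge t\Big(1-\frac{2(\nu-s_-)(s_+-\nu)}{s_-s_+}\Big)\sum_i\pi_i.
\end{align*}
If $2t>K-1$, then $2(\nu-s_-)(s_+-\nu)\le(K-1)^2/2<t(K-1)<s_-s_+$. If $2t\le K-1$, then $(\nu-s_-)(s_+-\nu)$ is decreasing for $\nu\ge K$. In that case
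\[
s_-s_+-2(\nu-s_-)(s_+-\nu)\ge s_-s_+-2t(K-1-t)=3t(t+1)-K(t-1)\ge0.
\]
Thus $T\ge0$ in both cases.

(iii) Let $e_1,e_d$ be unit eigenvectors of $\Sigma$ for $\sigma_1,\sigma_d$, and let $t_0=1+\sqrt2$. For small $\delta,\zeta>0$, take
\[
\mu=\zeta(\Sigma+t_0I)\big(\sqrt{1-\delta^2}\,e_1+\delta e_d\big).
\]
The direction $u$ does not depend on $\zeta$. As $\zeta\to0$, we have $4H\to B_0=\Sigma+t\Pi$ for each $t$. The plane spanned by $e_1,e_d$ is invariant under $B_0$. At $t=t_0$, the restriction of $B_0$ to this plane tends to $\operatorname{diag}(\sigma_1,1+t_0)$ as $\delta\to0$. Its larger eigenvalue $\nu$ is therefore simple and tends to $\sigma_1$.

The corresponding eigenvector $\alpha u+h$ has $h\ne0$, because $B_0u=\Sigma u$ is not parallel to $u$. Since $h\perp u$ within the plane, the direction of $h$ tends to $\pm e_d$. From $t\dot u=-\Pi Gu$ we get $\dot\nu=\|h\|^2+2\alpha h^\top Gu$. Equation~\eqref{eq:cross} holds for $B_0$ with $k=0$. Hence, as $\delta\to0$,
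\[
\frac{\dot\nu(t_0)}{\|h\|^2}\to\frac{3t_0(t_0+1)-\sigma_1(t_0-1)}{(1+t_0)(\sigma_1+t_0)},
\]
and the limit is negative by \eqref{eq:K}.

Fix $\delta$ so that $\nu$ is strictly decreasing near $t_0$. Among $d+1$ nearby values of $t$, there are two at which $\nu$ has the same position $j$ in the ordered spectrum of $B_0$. The $j$-th eigenvalue of $B_0$ is strictly smaller at the larger of these two values. By continuity, the same holds for $H$ when $\zeta$ is small.
\end{proof}

The monotonicity in (ii) passes to finite samples.

\begin{cor}\label{cor:sample}
Fix a Gaussian model with $\sigma_1\le K\sigma_d$, and fix $b<\|\mu\|$. Almost surely, for all large $N$, all Hessian eigenvalues of the model trained on $N$ independent samples are strictly increasing on $[0,b]$.
\end{cor}

\begin{proof}
Take a compact neighborhood of $\{(w_\eps,\eps):0\le\eps\le b\}$ that avoids $w=0$. On it, the individual loss and its derivatives up to order three are continuous and bounded by a constant times $1+\|z\|^3$. Their sample averages converge uniformly, almost surely, by the uniform law of large numbers. Convexity and uniqueness then give uniform convergence of the sample minimizers to $w_\eps$. Since $w'=-H^{-1}\partial_\eps\nabla L_\eps$, the sample matrices $H$ and $H'$ also converge uniformly on $[0,b]$.

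Suppose that, for infinitely many $N$, some unit eigenvector at some radius in $[0,b]$ has $v^\top H'v\le0$. A convergent subsequence gives such an eigenvector for the Gaussian model. This contradicts the strict inequality $v^\top\dot Hv>0$ proved in (ii). Lemma~\ref{lem:eig} now applies.
\end{proof}

\paragraph{Weight Decay and Normalized Weights}
When $\eps<\gamma$, a minimizer exists only if the weights are controlled. Let $\Omega$ be a convex nondecreasing function of $\|w\|$ with values in $[0,\infty]$. Two examples are weight decay and the constraint $\|w\|\le r_0$ with $r_0>0$. In both examples, $L_\eps+\Omega$ has a nonzero minimizer for every $\eps<\|\mu\|$, whatever the margin.

\begin{thm}\label{thm:reg}
Let $0<a<b$. For $\eps\in\{a,b\}$, let $w_\eps\ne0$ minimize $L_\eps+\Omega$ with a finite value. Let $\lambda_1^\perp(\eps)\ge\dots\ge\lambda_{d-1}^\perp(\eps)$ be the eigenvalues of the form $\nabla^2L_\eps(w_\eps)$ on the orthogonal complement of $w_\eps$. Then, for every dataset and every $j\le d-1$,
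\[
\kappa(b)\ge\frac ba\kappa(a),\qquad \lambda_j^\perp(b)\ge\frac ba\Big(\lambda_j^\perp(a)-\frac{\sigma_j}4\Big).
\]
\end{thm}

\begin{proof}
Subscripts indicate the radius. The vector $\E[p_\eps\xi_\eps]$ is a subgradient of $\Omega$ at $w_\eps$. Since $u_a\cdot u_b\le1$, we have $\xi_a\cdot w_b\ge m_b+(b-a)r_b$ and $\xi_b\cdot w_a\ge m_a-(b-a)r_a$. Monotonicity of subgradients gives
\begin{align*}
0&\le\E[p_a\xi_a-p_b\xi_b]\cdot(w_a-w_b)\\
&\le\E[(p_a-p_b)(m_a-m_b)]+(b-a)(P_br_a-P_ar_b).
\end{align*}
The last expectation is nonpositive because $p$ decreases in $m$. Thus $P_b/r_b\ge P_a/r_a$, which is the first claim.

Each $w_\eps$ minimizes $L_\eps$ on its own sphere, so $\E[p\,\xi\cdot v]=0$ for $v\perp u$. Lemma~\ref{lem:cov} and eigenvalue interlacing give $\kappa\le\lambda_j^\perp\le\kappa+\sigma_j/4$. The second claim follows.
\end{proof}

Filter normalization multiplies the Hessian by $r^2$. If both models lie on the sphere $\|w\|=r_0$, this factor is common to them, and Theorem~\ref{thm:reg} holds for the normalized sharpness too. This extends the equal-norm comparison of \cite{yamada} to arbitrary data. Without $\Omega$, the normalized sharpness is never increasing on all of $\I$. Indeed, it is positive, while Theorem~\ref{thm:main} and Lemma~\ref{lem:path} give $r^2\lambda_1\le\eps r+r^2\sigma_1/4\to0$ as $\eps\uparrow\|\mu\|$.

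\paragraph{Random Noise}
Yamada et al.\ also argue that random noise sharpens the landscape much less than adversarial noise does. Lemma~\ref{lem:cov} gives a bound of this kind for arbitrary data. Let $\eta$ be independent of the data, with mean zero and covariance $(\eps^2/d)I$, so that $\E\|\eta\|^2=\eps^2$. Minimizing the expected loss on $x+\eta$ is standard training on $z+y\eta$, whose covariance is $\Sigma+(\eps^2/d)I$. At any minimizer, the $j$-th Hessian eigenvalue is therefore at most
\[
\frac{\sigma_j}4+\frac{\eps^2}{4d}.
\]
This stays bounded as $\eps\uparrow\|\mu\|$, whereas $d-1$ eigenvalues diverge under adversarial training.

\section{Related Work}
\subsection{Sharpness in Adversarial Training}
The closest work is \cite{yamada}. Hayes et al.\ \cite{hayes} obtain the same eigenvalue $\eps/(2\|w\|)$ for the loss of a single point and apply it to private training. Liu et al.\ \cite{liu} show that a large radius makes the zero weight optimal, and they compare the curvature of the logistic loss for different radii at a common weight. Kanai et al.\ \cite{kanai} bound the smoothness constant from above by $C_1+C_2\eps/r_{\min}$ on the region $\|w\|\ge r_{\min}$. These curvature results do not track how the minimizer moves with the radius. Our identity \eqref{eq:energy} accounts for this movement.

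Adversarial training has also been reported to reduce sharpness. Yao et al.\ \cite{yao} observe this in experiments. Feng and Paudice \cite{feng} observe it along gradient descent with large steps and prove it in a minimalist model. They hold the adversarial examples fixed when computing the Hessian, which in our setting gives $A$ instead of $H$. By Lemma~\ref{lem:cov}, $A$ stays below $\Sigma/4$ at the minimizers, so it does not show the divergence in Theorem~\ref{thm:main}. Theorem~\ref{thm:opt} concerns the full Hessian at exact minimizers and does not depend on an optimizer.

\subsection{Minimizers of the Adversarial Logistic Loss}
Huang et al.\ \cite{huang} give conditions for the minimizer to be bounded and unique, and Lemma~\ref{lem:path} is a routine variant of such results. Li et al.\ \cite{li} study robustly separable data, where the weights diverge. For Gaussian classes, the optimal robust classifier is the Bayes classifier for suitably shifted means \cite{bhagoji19,dan}, and this remains true for the cross-entropy loss \cite{bhagoji21}. We use this description to parametrize the minimizers. To our knowledge, the monotonicity of their Hessian spectrum has not been determined before.

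\section{Conclusion and Future Work}
We compared the exact minimizers of adversarial logistic regression across $L_2$ radii. On every dataset, the curvature created by the attack grows faster than linearly in the radius. Each of the top $d-1$ Hessian eigenvalues follows this curvature to within a quarter of the corresponding covariance eigenvalue, and this error cannot be reduced. For Gaussian classes, the whole spectrum increases for every mean exactly when the condition number is at most $9+6\sqrt2$. Our results are theoretical and concern binary linear models. Analogues for softmax regression and nonlinear networks remain open, as does a version of Corollary~\ref{cor:sample} in which $d$ grows with $N$.

\appendix

\section{Proof of Lemma~\ref{lem:path}}
If $\mu=0$, then $\I$ is empty. Let $\mu\ne0$ and $\hat\mu=\mu/\|\mu\|$. Since $\operatorname{ess\,inf}z\cdot u\le\mu\cdot u$, we have $\gamma\le\|\mu\|$. If equality holds, any maximizing sequence of directions tends to $\hat\mu$. Then $z\cdot\hat\mu\ge\|\mu\|=\E[z\cdot\hat\mu]$ almost surely, so $z\cdot\hat\mu$ is constant. Conversely, if $z\cdot\hat\mu$ is constant, then $\gamma=\|\mu\|$. This proves the first claim.

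Let $\eps\in\I$. Since $\ell(m)\ge(-m)_+$,
\[
L_\eps(w)\ge c_\eps\|w\|,\qquad c_\eps=\min_{\|u\|=1}\E(\eps-z\cdot u)_+>0.
\]
Thus a minimizer exists, and its norm is at most $(\log2)/c_\eps$. It is nonzero because the derivative of $L_\eps$ at $0$ in the direction $\hat\mu$ is $(\eps-\|\mu\|)/2<0$.

Suppose that $v^\top Hv=0$ for a unit vector $v$. Then $\xi\cdot v=0$ almost surely and $\eps\Pi v=0$. If $\eps>0$, this gives $z\cdot u=\eps$ almost surely. If $\eps=0$, it gives $z\cdot v=0$ almost surely. Both contradict $\gamma<\eps$. Hence $H\succ0$, and convexity gives uniqueness. By dominated convergence, $\nabla L_\eps(w)$ is $C^1$ in $(w,\eps)$ for $w\ne0$. The implicit function theorem shows that $w_\eps$ is $C^1$.

Finally, $c_\eps$ is nondecreasing in $\eps$, so $w_\eps$ stays bounded as $\eps\uparrow\|\mu\|$. Any limit point $w$ satisfies
\[
\log2\ge L_{\|\mu\|}(w)\ge\ell(\mu\cdot w-\|\mu\|\|w\|)\ge\log2.
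\]
Suppose that $w\neq0$. Equality in the last step makes $w$ a positive multiple of $\mu$. Equality in Jensen's inequality then makes $z\cdot\mu$ constant, which contradicts $\mu^\top\Sigma\mu>0$. \qed

\section{Proofs of Lemmas~\ref{lem:cov} and \ref{lem:eig}}
For Lemma~\ref{lem:cov}, put $V=\xi\cdot v$, whose variance is $v^\top\Sigma v$. We use $4q=1-(1-2p)^2$, Jensen's inequality and $\E[pV]=0$, in this order:
\[
4v^\top Av=\E V^2-\E[(1-2p)^2V^2]\le\E V^2-\big(\E[(1-2p)V]\big)^2=\E V^2-(\E V)^2.
\]

For Lemma~\ref{lem:eig}, Weyl's inequality gives the Lipschitz property. Let $\lambda_j$ be differentiable at $t$. Choose $t_n\to t$ with $t_n\neq t$, and choose unit eigenvectors $v_n$ for $\lambda_j(t_n)$. Along a subsequence, $v_n$ tends to a unit eigenvector $v$ for $\lambda_j(t)$. We have
\[
(\lambda_j(t_n)-\lambda_j(t))\,v\cdot v_n=v^\top(H(t_n)-H(t))v_n.
\]
Dividing by $t_n-t$ and passing to the limit proves the claim. \qed

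\section{Hessian Matrix for Gaussian Classes}
We prove Lemma~\ref{lem:gauss}. Put $S=w^\top\Sigma w>0$. From $\dot w=-(\Sigma+tI)^{-1}w$ we get
\begin{equation}\label{eq:dots}
t\dot u=-\Pi Gu,\qquad \Sigma\dot w=-r(I-G)u,\qquad \dot S<0,\qquad \dot\eps=\frac r2(1-u^\top Gu)>0.
\end{equation}
Also, $\eps=\|G\mu\|$, which starts at $0$ and tends to $\|\mu\|$.

\paragraph{The minimizer}
The mean of $\xi$ is $\mu-tw/2=\Sigma w/2$. Hence the law of $\xi$ has density $e^{m/2-S/8}$ with respect to $N(0,\Sigma)$, where $m=\xi\cdot w$. Let $\E_0$ denote expectation for $\xi\sim N(0,\Sigma)$, and define
\[
\langle g\rangle=e^{-S/8}\,\E_0\,g(m),\qquad f(m)=\tfrac14\sech(m/2).
\]
The function $pe^{m/2}=2f(m)$ is even. Thus $\E[p\xi]=0$, so $w=w_\eps$. With $Q=\langle f\rangle>0$, we also obtain $P=2Q$ and $\kappa=tQ$.

\paragraph{The Hessian}
In this appendix, primes denote derivatives in $m$. Let $g$ be smooth and bounded, with bounded derivatives. Gaussian integration by parts and the heat equation give
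\begin{equation}\label{eq:stein}
e^{-S/8}\E_0[g(m)\xi\xi^\top]=\langle g\rangle\Sigma+\langle g''\rangle\Sigma ww^\top\Sigma,\qquad
\frac{d}{dS}\langle g\rangle=\frac12\Big\langle g''-\frac g4\Big\rangle.
\end{equation}
The even part of $qe^{m/2}$ is $f(m)$, so $A=e^{-S/8}\E_0[f(m)\xi\xi^\top]$. Hence
\[
H=Q(\Sigma+t\Pi)+\langle f''\rangle\Sigma ww^\top\Sigma.
\]
This is the stated formula with $\beta=-r^2\langle f''\rangle/Q$. We have $\beta\ge0$ because $\E_0f''(m)=\E_0[mf'(m)]/S\le0$. As $\mu\to0$, both $r$ and $S$ tend to zero, so $Q\to1/4$ and $\beta\to0$.

\paragraph{The derivative}
Let $\varphi=f/4-f''=\frac18\sech^3(m/2)>0$. By \eqref{eq:stein}, $\dot Q=-\frac12\dot S\langle\varphi\rangle>0$, and the derivative of $\langle f''\rangle$ in $t$ is $-\frac12\dot S\langle\varphi''\rangle$. Applying \eqref{eq:stein} once more, with $g=\varphi$, gives
\[
\dot H=-\frac{\dot S}2\Big(e^{-S/8}\E_0[\varphi(m)\xi\xi^\top]+t\langle\varphi\rangle\Pi\Big)
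+Q\Big(\Pi+t\dot\Pi-\frac{\beta}{r^2}\Sigma(\dot ww^\top+w\dot w^\top)\Sigma\Big).
\]
The first summand is positive definite. By \eqref{eq:dots}, the quadratic form of the second summand at $v=\alpha u+h$ equals $QT$. This proves \eqref{eq:T}. \qed

\end{document}
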